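\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist{itemsep=0pt,parsep=2pt,topsep=2pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Asynchronous Urn Reinforcement with Applications to\\ the Almost-Sure Outcome of Lewis Signaling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We determine the almost-sure outcome of urn reinforcement learning in Lewis signaling games, for any numbers of states and signals and any state probabilities. The process is an asynchronous stochastic approximation whose stepsizes are set by local clocks and whose equilibria form continua. We first prove that the players' strategies converge to a single Nash equilibrium. Adapting an integration by parts of Yu, Wan, and Sutton for one estimate, we then prove that the state--signal pairs that succeed with positive frequency form disjoint stars, and that no signal falls out of use. For equiprobable states, the stars cover all states and signals, and every other pair succeeds only finitely often. Thus the outcomes that Hu, Skyrms, and Tarr\`es obtained with positive probability are the only ones. Finally, with at least two states and two signals, learning is almost surely optimal if and only if the states are equiprobable and there are exactly two states or exactly two signals.

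\medskip
\noindent{\bf Keywords:}
asynchronous stochastic approximation, local clocks, reinforcement learning, signaling games, urn processes, nonconvergence to unstable equilibria

\section{Introduction}

The signaling game of Lewis \cite{Lew69} is the basic model of how a code can arise between agents with no prior convention. A sender observes one of $m$ states, drawn with probabilities $\pi_1\ge\cdots\ge\pi_m>0$, and sends one of $m'$ signals. A receiver sees the signal and guesses the state. Skyrms (see \cite{APSV09,Sky10}) proposed that both players learn by the urn rule of Roth and Erev \cite{RoE95}. Each state--signal pair $ij$ carries a weight $W_{ij}>0$. In state $i$, the sender chooses signal $j$ with probability proportional to $W_{ij}$. On signal $j$, the receiver guesses state $k$ with probability proportional to $W_{kj}$. If $k=i$, the round is a success and $W_{ij}$ increases by $1$. The problem is to say what language, if any, this process produces.

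The process is an asynchronous stochastic approximation (SA) algorithm. Each state and each signal $v$ has a total weight $W_v$ and a mixed strategy $p_v$. This strategy changes only when a pair $e$ containing $v$ succeeds, and then
\begin{equation}\label{eq-sa}
 p_v\ \leftarrow\ p_v+\frac{1}{W_v+1}\,(\mathbf 1_e-p_v).
\end{equation}
The stepsize is therefore set by a \emph{local clock}, the update count of $v$. Moreover, the equilibria are not isolated, since a state can divide its use between two synonymous signals in any proportion.

Yu, Wan, and Sutton \cite{YWS} met this combination of features in average-reward reinforcement learning. Building on the shadowing method of Hirsch \cite{Hir94} and Bena\"im \cite{Ben99}, they compare the algorithm with a synchronous ordinary differential equation (ODE) on unit windows of `ODE-time,' and they split the tracking error into a noise part and an asynchrony part. The noise part decays geometrically. An integration by parts bounds the asynchrony part by the discrepancy between the clocks. Lipschitz estimates, with no smoothness, then give convergence to a single equilibrium.

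Their theorem \cite[Thm.~2.3]{YWS} does not apply to \eqref{eq-sa}. It requires update frequencies bounded away from zero and a sufficiently small stepsize constant. Here the constant is fixed by the model, and the frequencies are generated by the process and can vanish. Our solution has two parts, and one estimate in the second adapts their integration by parts.

\subsection{Convergence: Prior Work and Our Result}

Argiento, Pemantle, Skyrms, and Volkov \cite{APSV09} proved that with two equiprobable states and two signals, perfect communication emerges almost surely (a.s.). Simulations indicate that it can fail in larger games and under unequal probabilities \cite{Bar06,Sky10}. For equiprobable states and arbitrary $m,m'$, Hu, Skyrms, and Tarr\`es \cite{HST11} proved that the success probability converges and that the normalized weights approach the \emph{set} of equilibria of the mean ODE. Kious and Tarr\`es \cite{KiT16} extended this analysis to network formation on weighted graphs.

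Our first result (Thm.~\ref{thm-1}) is that all frequencies and all strategies converge a.s., on every finite weighted graph. This includes the strategies whose update frequencies tend to zero. We show that the noise decays geometrically in ODE-time, and that the asynchrony is integrable because it is the dissipation of a bounded Lyapunov function. These estimates allow a relative entropy argument, of the kind used by Losert and Akin \cite{LoA83} for the selection equation, to take the place of Hirsch's shadowing step.

\subsection{Limit Structure: Prior Work and Our Result}

The closest earlier work is again \cite{HST11}. Among the equilibria in which every state and signal is in use, it identifies the stable ones as those supported on disjoint stars. A star is either one state with several synonyms, or one signal shared by several states. It also shows that each such family of stars is the outcome with positive probability. Weighted analogues appear in \cite{KiT16}. These results give the picture of a limiting graph that is described in the abstract of \cite{HST11}.

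To make that picture an almost-sure statement, one must also exclude the unstable continua of equilibria and analyze the boundary where a state or signal has zero frequency. The mean ODE is singular on this boundary. To our knowledge, these steps have not been carried out beyond the case treated in \cite{APSV09}. Nonconvergence theorems such as Pemantle's \cite{Pem90} assume a smooth field and a single noise scale, whereas our urns can grow like different powers of time.

Our second result (Thm.~\ref{thm-2}) supplies these steps. We use Rubin's construction \cite{Dav90} to freeze the randomness of every local clock except for its first tick. Perturbing a single tick to exclude unstable behavior is an idea used by Tarr\`es \cite{Tar11} for reinforced walks, where a monotone coupling is available. In place of such a coupling, we apply the integration by parts of \cite[Lem.~4.4]{YWS} to the \emph{difference of two runs}. It shows that the frozen clocks change the unit-window map by an error with a small Lipschitz constant, whatever their growth rates.

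\subsection{Summary of Contributions and Paper Organization}

\begin{itemize}
\item[(i)] We prove that urn reinforcement converges a.s.\ to a single equilibrium (Thm.~\ref{thm-1}), and we identify the structure of the limit (Thm.~\ref{thm-2}).
\item[(ii)] We deduce the almost-sure outcome of every Lewis signaling game (Cor.~\ref{cor-sig}), and we characterize the games in which learning is a.s.\ optimal (Thm.~\ref{thm-3}).
\end{itemize}
Section~\ref{sec-res} states the results. Sections~\ref{sec-cvg}, \ref{sec-str}, and~\ref{sec-opt} prove Thms.~\ref{thm-1}, \ref{thm-2}, and~\ref{thm-3}, respectively. Section~\ref{sec-disc} discusses their limitations.

\smallskip
\noindent{\bf Notation:} The edge joining $v$ and $w$ is written $vw$. A \emph{star} is a tree with at least one edge, all of whose edges have a common vertex. We write $f\sim g$ if $f/g\to1$, and $\|\cdot\|$ for the infinity norm. Unless stated otherwise, constants may depend on the sample path.

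\section{Urn Reinforcement: Convergence and Limit Structure}\label{sec-res}

\subsection{Algorithmic Framework}

Let $(\I,\Ed)$ be a finite simple graph without isolated vertices. Each edge $e$ has an \emph{affinity} $a_e>0$ and an initial weight $W_e(0)>0$. Put
$$c_e:=1/a_e,\qquad \bar a_v:=\max_{e\ni v}a_e,\qquad W_v:=\sum_{e\ni v}W_e,\qquad p_{v,e}:=W_e/W_v\quad(e\ni v).$$
We study the continuous-time Markov chain in which each edge $e=vw$ \emph{fires}, that is, $W_e$ increases by $1$, at rate
\begin{equation}\label{eq-rate}
 h_e:=a_e\,p_{v,e}\,p_{w,e}=\frac{a_eW_e^2}{W_vW_w}.
\end{equation}
The rates are bounded, so the chain does not explode. Define the frequencies and the random set of persistent edges by
$$x_e(t):=W_e(t)/t,\qquad x_v(t):=W_v(t)/t,\qquad F:=\{e\in\Ed: W_e(t)\to\infty\}.$$

\begin{remark}\label{rmk-embed}
The signaling game corresponds to the complete bipartite graph on states and signals, with $a_{ij}=\pi_i$. Indeed, if the rounds are played at the points of a unit-rate Poisson process, the weights follow \eqref{eq-rate}. The success probability of a round is $\sum_eh_e$, and limiting frequencies per round equal those per unit time.
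\end{remark}

\subsection{Results}

\begin{theorem}\label{thm-1}
Almost surely, all $x_e$, $x_v$, and $p_{v,e}$ converge as $t\to\infty$, to sample path-dependent limits $x_e^*$, $x_v^*$, and $p^*_{v,e}$. The limiting strategies are mutual best replies: $p^*_{v,e}>0$ only if $e=vw$ maximizes $a_ep^*_{w,e}$ over the edges at $v$.
\end{theorem}

Let $L:=\{v:x_v^*>0\}$. Call a vertex $v$ \emph{favored} if $a_{vw}=\bar a_w$ for every neighbor $w$ of $v$.

\begin{theorem}\label{thm-2}
The following hold a.s.:
\begin{itemize}
\item[\rm(i)] The edges with $x_e^*>0$ are exactly the edges of $F$ with both ends in $L$. They form vertex-disjoint stars that cover $L$. All edges of a star have the same affinity, which equals the sum of $x_e^*$ over that star.
\item[\rm(ii)] For each $v\notin L$, there is exactly one $w\in L$ with $vw\in F$. For this vertex, $p^*_{v,vw}=1$ and $\ln W_v(t)/\ln t\to a_{vw}/x_w^*\in(0,1]$.
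\item[\rm(iii)] Every favored vertex belongs to $L$.
\end{itemize}
\end{theorem}

\subsection{Applications to Signaling Games}

In the signaling game, every signal is favored, and so is every state of probability $\pi_1$. In particular, every edge has an end in $L$. The limit of the success probability must equal its time average, which is $\sum_ex_e^*$ by the martingale law of large numbers. The two theorems therefore give the following.

\begin{cor}\label{cor-sig}
In the signaling game, the following hold a.s.:
\begin{itemize}
\item[\rm(i)] The strategies converge to a Nash equilibrium. The pairs that succeed with positive frequency form disjoint stars covering all signals and all most probable states. Each remaining state succeeds infinitely often with exactly one signal, and all other pairs succeed finitely often.
\item[\rm(ii)] The states in any one star have a common probability. The success probability converges to the sum of these numbers, with one term for each star.
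\item[\rm(iii)] If the states are equiprobable, the stars cover all states and signals. After finitely many rounds, every success occurs on an edge of a star. The success probability converges to $K/m$, where $K$ is the number of stars.
\end{itemize}
\end{cor}

Let $r:=\min\{m,m'\}$. The largest possible success probability is $\pi_1+\cdots+\pi_r$, because the maximum is attained at pure strategies, under which at most $r$ states are ever guessed.

\begin{theorem}\label{thm-3}
Let $m,m'\ge2$, and let the initial weights be any positive numbers. The success probability converges a.s.\ to $\pi_1+\cdots+\pi_r$ if and only if $r=2$ and the states are equiprobable. If $\pi_1>\pi_2$, then with positive probability it converges to $\pi_1$, the value obtained by ignoring the signals.
\end{theorem}

\section{Convergence Proof}\label{sec-cvg}

This section proves Thm.~\ref{thm-1}. We estimate the noise and the asynchrony in Sec.~\ref{sec-prel}, prove that the vertex frequencies converge in Sec.~\ref{sec-freq}, and treat the strategies in Sec.~\ref{sec-strat}. Once an a.s.\ property is established, we restrict attention to the paths on which it holds.

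\subsection{Preliminary Analysis}\label{sec-prel}

We use the ODE-time $\tau=\ln t\ge0$, keeping the same symbol for a process on either time scale. Define
$$y_e:=\frac{h_e}{x_e}=\frac{a_ex_e}{x_vx_w}\quad(e=vw),\qquad y_v:=\sum_{e\ni v}p_{v,e}\,y_e .$$
These are the mean speeds of $\ln W_e$ and $\ln W_v$ in ODE-time. Thus $y_e=1$ means that the clock of $e$ keeps pace with the global clock. We will often use the identity
\begin{equation}\label{eq-id}
 p_{v,e}=c_e\,x_w\,y_e\qquad(e=vw).
\end{equation}
Let
$$X:=\sum_ex_e=\tfrac12\sum_vx_v,\qquad \Phi:=\sum_ex_e(1+\ln y_e),\qquad D:=\sum_ex_e(y_e-1)\ln y_e\ \ge0 .$$
The quantity $D$ is our measure of asynchrony. The first lemma deals with the noise.

\begin{lemma}\label{lem-noise}
The following hold a.s.:
\begin{itemize}
\item[\rm(i)] $x_w\le\bar a_w+O(t^{-1/3})$ for every vertex $w$.
\item[\rm(ii)] As $\tau\to\infty$, each of the following has a finite limit:
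$$x_e(\tau)-\int_0^\tau x_e(y_e-1),\qquad \ln x_e(\tau)-\int_0^\tau(y_e-1),\qquad \ln x_v(\tau)-\int_0^\tau(y_v-1).$$
\item[\rm(iii)] $\Phi(\tau)-\int_0^\tau D=\text{\rm const}+O(e^{-\tau/3})$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\sum_{e\ni w}h_e\le\bar a_w$, the increments of $W_w$ are dominated by those of a Poisson process of rate $\bar a_w$. This gives (i).

Let $M_e(t):=W_e(t)-W_e(0)-\int_0^th_e\,ds$. For a predictable, locally bounded $f$, the integral $\int f\,dM_e$ converges a.s.\ on the event $\{\int f^2h_e\,dt<\infty\}$, by stopping when the latter integral reaches a given level. Since $dx_e=(h_e-x_e)\,dt/t+dM_e/t$, the first limit in (ii) exists. Next, let
\begin{equation}\label{eq-mu}
 \mu_e(t):=\ln\frac{W_e(t)}{W_e(0)}-\int_0^t\frac{h_e}{W_e}\,ds,\qquad \Sigma_e:=\sum_{k\ge0}(W_e(0)+k)^{-2}.
\end{equation}
The process $\mu_e$ differs from the martingale $\int dM_e/W_e(s-)$ by a monotone process bounded by $\Sigma_e/2$. That martingale has second moment at most $\Sigma_e$. Hence $\mu_e$ converges, and by Doob's inequality,
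\begin{equation}\label{eq-doob}
 \E\Big[\sup_t|\mu_e(t)|\Big]\le2\sqrt{\Sigma_e}+\Sigma_e .
\end{equation}
As $(h_e/W_e)\,dt=y_e\,d\tau$, this gives the second limit. The third follows in the same way from $W_v$.

For (iii), let $\varphi(z):=z\ln z$, so that
$$t\,\Phi=\sum_eW_e\big(1+\ln(a_et)\big)+\sum_e\varphi(W_e)-\sum_v\varphi(W_v).$$
Between firings, $d\Phi/d\tau=X-\Phi=-\sum_ex_e\ln y_e$. We have $0\le\varphi(z+1)-\varphi(z)-1-\ln z\le1/(2z)$. So a firing of $e$ at time $t$ changes $\Phi$ by $(\ln y_e+\rho_e)/t$ with $|\rho_e|\le1/W_e$, where all quantities are evaluated just before the firing. Therefore
$$d\Phi=D\,d\tau+\sum_e\frac{\ln y_e}{t}\,dM_e+\sum_e\frac{\rho_e}{t}\,dW_e .$$
By (i), the last term has total variation $O(k2^{-k})$ on $[2^k,2^{k+1}]$. Also by (i), $|\ln y_e|=O(\ln t)$, so $J_e(t):=\int_1^ts^{-2/3}\ln y_e\,dM_e$ converges. Integration by parts then gives $\int_t^\infty s^{-1/3}dJ_e=O(t^{-1/3})$. This proves (iii).
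\end{proof}

The next lemma bounds the total asynchrony. Its last assertion uses the geometric rate in Lem.~\ref{lem-noise}(iii).

\begin{lemma}\label{lem-async}
Almost surely, $\int_0^\infty D\,d\tau<\infty$, the process $X$ converges to a limit $X^*$, and
\begin{equation}\label{eq-X}
 \limsup_{\tau\to\infty}\ \sup_{\tau'\ge\tau}\int_\tau^{\tau'}(X-X^*)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
By Lem.~\ref{lem-noise}(i), $\Phi=\sum_ex_e(1+\ln a_e)+\sum_e\varphi(x_e)-\sum_v\varphi(x_v)$ is bounded. By Lem.~\ref{lem-noise}(iii), it follows that $D$ is integrable, that $\Phi$ has a limit, which we call $X^*$, and that
\begin{equation}\label{eq-Phi}
 \Phi(\tau)\le X^*+O(e^{-\tau/3}).
\end{equation}
Let $D_0:=\sum_ex_e(y_e-1-\ln y_e)$. Since $\ln y\le y-1\le y\ln y$, we have $0\le D_0\le D$. By Lem.~\ref{lem-noise}(ii),
\begin{equation}\label{eq-dX}
 dX=(\Phi-X+D_0)\,d\tau+dR
\end{equation}
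for a convergent process $R$. Thus $X-R$ solves a stable linear equation whose input is the sum of the convergent function $\Phi-R$ and the integrable function $D_0$. Hence $X\to X^*$. Integrating \eqref{eq-dX} now gives $\int_\tau^{\tau'}(X-X^*)=\int_\tau^{\tau'}(\Phi-X^*)+o(1)$, uniformly in $\tau'\ge\tau$. Together with \eqref{eq-Phi}, this proves \eqref{eq-X}.
\end{proof}

We also record a criterion for linear growth.

\begin{lemma}\label{lem-lin}
Let $e=vw$ satisfy $a_e=\bar a_w$. Almost surely, if $1-p_{v,e}=O(t^{-\beta})$ for some $\beta>0$, then $\liminf_{t\to\infty}x_e>0$.
\end{lemma}

\begin{proof}
By \eqref{eq-id} and Lem.~\ref{lem-noise}(i), $y_e=a_ep_{v,e}/x_w\ge1-O(e^{-\beta\tau}+e^{-\tau/3})$. So $\ln x_e$ is bounded below, by Lem.~\ref{lem-noise}(ii).
\end{proof}

\subsection{Convergence of the Update Frequencies}\label{sec-freq}

\begin{prop}\label{prp-freq}
The vector $x=(x_v)_{v\in\I}$ converges a.s.
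\end{prop}

\begin{proof}
Let $x^*$ be a limit point of the bounded path $x$. By Lem.~\ref{lem-async}, $\sum_vx_v^*=2X^*$. There are finitely many sums $\sum_{v\in J}c_{vw}x_v^*$ in which $w$ is a vertex and $J$ is a set of neighbors of $w$. Choose $\rho\in(0,1)$ so that none of them lies in $\big(1,\frac{1+\rho}{1-\rho}\big]$. The set
$$U:=\{x\in\R_+^\I:\ x_v^*\le(1+\rho)x_v\ \text{for all }v\}$$
is a neighborhood of $x^*$ in $\R_+^\I$. We claim that for some constant $C$,
\begin{equation}\label{eq-key}
 \sum_vx_v^*(1-y_v)\le2(X-X^*)+CD\qquad\text{whenever }x\in U .
\end{equation}
Indeed, $1-y_v=-1+\sum_{e\ni v}p_{v,e}(2-y_e)$, so \eqref{eq-id} gives
\begin{equation}\label{eq-key2}
 \sum_vx_v^*(1-y_v)=-2X^*+\sum_wx_w\sum_{e=vw}c_e\,x_v^*\,y_e(2-y_e).
\end{equation}
Call an edge \emph{synchronous} at a given moment if $|y_e-1|\le\rho$. Fix $w$. Summing over the synchronous edges $e=vw$ and using \eqref{eq-id} again, we obtain
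$$\sum c_ex_v^*\le\frac{1+\rho}{1-\rho}\sum c_ex_vy_e=\frac{1+\rho}{1-\rho}\sum p_{w,e}\le\frac{1+\rho}{1-\rho}.$$
By the choice of $\rho$, the left side is at most $1$. Since $y(2-y)\le1$, the synchronous edges contribute at most $\sum_wx_w=2X$ to the double sum in \eqref{eq-key2}. Every other term of that sum is at most $2(1+\rho)c_ex_vx_wy_e=2(1+\rho)x_e$. As $(y-1)\ln y$ is bounded away from $0$ when $|y-1|>\rho$, these terms add up to at most $CD$. This proves \eqref{eq-key}.

Now let $H(x):=\sum_v\big(x_v-x_v^*+x_v^*\ln(x_v^*/x_v)\big)\ge0$, where the logarithmic term is $0$ if $x_v^*=0$. Then $H(x)\to0$ if and only if $x\to x^*$. Suppose the path stays in $U$ on $[\tau,\tau')$. By Lem.~\ref{lem-noise}(ii), \eqref{eq-key}, and Lem.~\ref{lem-async},
\begin{equation}\label{eq-H}
 H(x(\tau'))-H(x(\tau))=2\big(X(\tau')-X(\tau)\big)+\int_\tau^{\tau'}\sum_vx_v^*(1-y_v)+o(1)\le\epsilon(\tau),
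\end{equation}
where $\epsilon(\tau)\to0$ and $\epsilon(\tau)$ does not depend on $\tau'$.

Take any $\kappa>0$ with $\{H\le\kappa\}\subset U$. Since $x^*$ is a limit point, there is a time $\tau$ at which $H(x(\tau))$ and $\epsilon(\tau)$ are both less than $\kappa/2$. If $H(x(\cdot))$ later reached $[\kappa,\infty)$, then by right continuity there would be a first such time $\tau'$, and this would contradict \eqref{eq-H}. As $\kappa$ can be arbitrarily small, $x\to x^*$.
\end{proof}

\subsection{Convergence of the Strategies}\label{sec-strat}

We now realize the chain by Rubin's construction \cite{Dav90}. Let $\xi_{e,k}$, for $e\in\Ed$ and $k\ge0$, be independent exponential variables with mean $1$. Put
$$R_{e,k}:=\sum_{l\ge k}\frac{\xi_{e,l}}{(W_e(0)+l)^2},\qquad g_e(u):=W_e(0)+\#\{k\ge1:R_{e,k}\ge u\}\quad(u>0).$$
Give each edge $e=vw$ a countdown $u_e$, governed by
\begin{equation}\label{eq-rubin}
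 u_e(0)=R_{e,0},\qquad \frac{du_e}{dt}=-\frac{a_e}{W_vW_w},\qquad W_e=g_e(u_e).
\end{equation}
By lack of memory, $e$ fires at rate \eqref{eq-rate}. The chain does not explode, so $u_e(t)>0$ for all $t$. Moreover, $e\in F$ if and only if $u_e(t)\to0$. The strong law of large numbers and summation by parts give $kR_{e,k}\to1$, and hence $ug_e(u)\to1$ as $u\downarrow0$. Consequently, a.s.,
\begin{gather}
 \int_0^\infty\frac{ds}{W_vW_w}<\infty\qquad\text{for every }vw\in\Ed,\label{eq-fin}\\
 \frac1{W_e(t)}\sim u_e(t)=\int_t^\infty\frac{a_e\,ds}{W_vW_w}\qquad\text{for every }e=vw\in F.\label{eq-back}
\end{gather}
Since $W_w=O(t)$, \eqref{eq-fin} forces $W_v\to\infty$ for every vertex $v$. Let
$$\Lambda(v):=\{w\in L:\ vw\in F\}.$$

\begin{lemma}\label{lem-dom}
For every vertex $v$, $\sum_{w\in\Lambda(v)}p_{v,vw}\to1$. In particular, $\Lambda(v)\ne\varnothing$.
\end{lemma}

\begin{proof}
Write $W_v=S+B$, where $S:=\sum_{w\in\Lambda(v)}W_{vw}$. For $w\in L$, the speed $y_{vw}\le a_{vw}/x_w$ is bounded. By Lem.~\ref{lem-noise}(ii), there is thus a constant $C\ge2$ with $S(2t)\le CS(t)$ for large $t$.

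If $e=vw\in F$ and $w\notin L$, then \eqref{eq-back} gives $2/W_e(t)\ge a_et/\big(W_v(2t)W_w(2t)\big)$ for large $t$. Since $W_w(2t)=o(t)$, we get $W_e(t)=o(W_v(2t))$. The same holds for $e\notin F$, since $W_v\to\infty$. Therefore, for any $\epsilon\in(0,1/C)$ and all large $t$,
$$B(t)\le\epsilon W_v(2t)\le\epsilon B(2t)+\epsilon CS(t).$$
Iterating gives $B(t)\le\epsilon^kB(2^kt)+S(t)\sum_{l=1}^k(\epsilon C)^l$. The first term vanishes as $k\to\infty$, because $B(s)=O(s)$ and $2\epsilon<1$. Hence $B(t)\le S(t)\,\epsilon C/(1-\epsilon C)$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem-exp}
Let $\nu_v:=\big(\sum_{w\in\Lambda(v)}c_{vw}x_w^*\big)^{-1}$. Then $\ln W_v/\ln t\to\nu_v\in(0,1]$, with $\nu_v=1$ for $v\in L$. Moreover,
$$y_e\to y_e^*:=\nu_v+\nu_w-1\ \ge0\qquad\text{for every }e=vw\in F.$$
\end{lemma}

\begin{proof}
For $w\in\Lambda(v)$, \eqref{eq-back} and $W_w(s)\sim x_w^*s$ give
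$$W_{vw}(t)\sim c_{vw}x_w^*\Big(\int_t^\infty\frac{ds}{sW_v(s)}\Big)^{-1}.$$
The last factor does not depend on $w$. By Lem.~\ref{lem-dom}, $p_{v,vw}\to c_{vw}x_w^*\nu_v>0$, and so $y_{vw}\to\nu_v$ by \eqref{eq-id}. By Lem.~\ref{lem-noise}(ii), $W_{vw}$ is regularly varying with index $\nu_v$, and hence so is $W_v$. This gives the limit of $\ln W_v/\ln t$. It is at most $1$ because $W_v=O(t)$, and it equals $1$ when $v\in L$.

Karamata's theorem \cite[Thm.~1.5.11]{BGT87} states that if $f>0$ is locally bounded, regularly varying with index $-\alpha$, and integrable at infinity, then $\alpha\ge1$ and $tf(t)/\int_t^\infty f\to\alpha-1$. Apply it to $f=a_e/(W_vW_w)$. Since $y_e=tf(t)W_e$, the last assertion follows from \eqref{eq-back}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm-1}]
For $e\notin F$, both $x_e$ and $p_{v,e}$ tend to $0$. For $e=vw\in F$, Prop.~\ref{prp-freq}, Lem.~\ref{lem-exp}, and \eqref{eq-id} give the limits
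\begin{equation}\label{eq-lim}
 p^*_{v,e}=c_e\,x_w^*\,y_e^*,\qquad x_e^*=c_e\,x_v^*\,x_w^*\,y_e^*.
\end{equation}
Thus $a_ep^*_{w,e}$ equals $x_v^*y_e^*$ for $e\in F$, and $0$ otherwise. If $v\notin L$, it vanishes on all edges at $v$. If $v\in L$, it equals $x_v^*\nu_w\le x_v^*$ for $e\in F$. Equality holds whenever $p^*_{v,e}>0$, since then $w\in L$.
\end{proof}

\section{Limit Structure via a Tracking Analysis of Two Runs}\label{sec-str}

This section proves Thm.~\ref{thm-2}. We reduce the exclusion of unstable limits to a tracking estimate in Sec.~\ref{sec-main}, prove that estimate in Sec.~\ref{sec-track}, and identify the remaining limits in Sec.~\ref{sec-spec}.

\subsection{Main Argument and Proof Structure}\label{sec-main}

A \emph{profile} is a triple $\theta=(F,x^*,y^*)$, with $F\subset\Ed$, $x^*\in\R_+^\I$, and $y^*\in\R_+^F$, for which the numbers $P_{v,e}:=c_ex_w^*y_e^*$, $e=vw\in F$, satisfy $\sum_{e\in F,\,e\ni v}P_{v,e}=1$ at every vertex. By \eqref{eq-lim}, the limits found in Sec.~\ref{sec-cvg} form a random profile, with $P_{v,e}=p^*_{v,e}$. With each profile we associate the linear map $A$ on $\R^F$ given by
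\begin{equation}\label{eq-A}
 (A\delta)_e:=y_e^*\big(\delta_e-(P\delta)_v-(P\delta)_w\big)\quad(e=vw),\qquad (P\delta)_v:=\sum_{e\in F,\,e\ni v}P_{v,e}\delta_e .
\end{equation}
We call the profile \emph{unstable} if $A$ has an eigenvalue with positive real part.

\begin{prop}\label{prp-trap}
Almost surely, the limit profile is not unstable.
\end{prop}

Until the last step of the proof, $\theta$ is a fixed deterministic profile. For $e=vw\in F$, set
$$\ell_e:=-\ln u_e,\qquad \gamma_e(s):=\ln g_e(e^{-s}),\qquad \varepsilon_e(s):=\gamma_e(s)-s .$$
Then $\gamma_e$ is nondecreasing, $\ln W_e=\gamma_e(\ell_e)$, and $\varepsilon_e(\ell_e)=\ln(u_eW_e)$. The function $\varepsilon_e$ is the discrepancy between the actual clock of $e$ and an ideal one. By \eqref{eq-rubin},
\begin{equation}\label{eq-z}
 z_e:=\frac{d\ell_e}{d\tau}=a_e\exp\big(\tau+\ell_e-\ln W_v-\ln W_w\big),\qquad y_e=z_e\exp\big(\varepsilon_e(\ell_e)\big).
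\end{equation}
For ideal clocks, that is, for $\varepsilon_e\equiv0$, the linearization of \eqref{eq-z} at the profile is $\dot\delta=A\delta$.

Let $\eta\in(0,1)$ and $t_0=e^{\tau_0}\ge1$. A run is \emph{$\eta$-close to $\theta$ from $t_0$} if every edge of $F$ fires infinitely often, no other edge fires after $t_0$, and for all $t\ge t_0$,
\begin{equation}\label{eq-close}
 |x_v-x_v^*|\le\eta\quad(v\in\I),\qquad |z_e-y_e^*|\le\eta,\quad|\varepsilon_e(\ell_e)|\le\eta\quad(e\in F).
\end{equation}
By the integral formula for $u_e$ in \eqref{eq-back}, this is a property of the path of the weights after $t_0$.

By the Markov property, we may condition on $W(t_0)$ and start the construction \eqref{eq-rubin} afresh at $t_0$. We then freeze all the variables $\xi_{e,k}$ except the first ticks $\xi_{e,0}$, $e\in F$. The functions $g_e$ do not involve these first ticks. So the run is now a deterministic function of $\ell(\tau_0)\in\R^F$, and this vector has a density.

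\begin{lemma}\label{lem-track}
There are $\eta_0,C>0$, depending only on $\theta$ and the weighted graph, with the following property. Let $\eta\le\eta_0$, and let $\ell,\ell'$ be two runs with the same $W(t_0)$ and the same frozen variables, both $\eta$-close to $\theta$ from $t_0$. Then $\delta:=\ell-\ell'$ satisfies
\begin{equation}\label{eq-track}
 \big\|\delta(\tau_1+1)-e^{A}\delta(\tau_1)\big\|\le C\sqrt\eta\,\|\delta(\tau_1)\|\qquad\text{for all }\tau_1\ge\tau_0 .
\end{equation}
\end{lemma}

Note that \eqref{eq-track} has no additive error term. It holds even when the two runs differ by much less than one tick.

\begin{proof}[Proof of Prop.~\ref{prp-trap}]
Let $\theta$ be unstable. Write $\R^F=E^+\oplus E^-$, where $E^+\ne\{0\}$ and $E^-$ are the spectral subspaces of $A$ for the eigenvalues with positive and nonpositive real parts. Choose norms $|\cdot|$ on them, and numbers $\lambda_+>\lambda_->1$, such that
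$$|e^A\delta^+|\ge\lambda_+|\delta^+|\quad(\delta^+\in E^+),\qquad |e^A\delta^-|\le\lambda_-|\delta^-|\quad(\delta^-\in E^-).$$
Let $\kappa:=(\lambda_+-\lambda_-)/2$. Fix $\eta=\eta(\theta)\le\eta_0$ so small that both components of the error in \eqref{eq-track} have norm at most $\kappa\max\{|\delta^+(\tau_1)|,|\delta^-(\tau_1)|\}$.

Suppose two runs as in Lem.~\ref{lem-track} have $0\ne\delta(\tau_0)\in E^+$. By induction on $j$, we have $|\delta^+|\ge|\delta^-|$ at time $\tau_0+j$, and
$$|\delta^+(\tau_0+j)|\ge(\lambda_+-\kappa)^j\,|\delta^+(\tau_0)|.$$
This is geometric growth. But \eqref{eq-close} gives $\|\dot\delta\|\le2\eta$, so $\delta$ grows at most linearly, a contradiction.

Hence the Borel set of initial vectors $\ell(\tau_0)$ that produce $\eta$-close runs meets each translate of $E^+$ in at most one point. By Fubini's theorem, it has Lebesgue measure zero. Averaging over the frozen variables and $W(t_0)$, we obtain, for every $t_0\ge1$,
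\begin{equation}\label{eq-null}
 \Pr\big(\text{the run is $\eta(\theta)$-close to $\theta$ from $t_0$}\big)=0 .
\end{equation}

Finally, for each $F$, the unstable profiles form a subset of a Euclidean space. By the Lindel\"of property, they are covered by countably many of the open balls with an unstable center $\theta$ and radius $\eta(\theta)$. By Sec.~\ref{sec-cvg}, a.s.\ $x_v$ and $y_e$ converge and $\varepsilon_e(\ell_e)\to0$ for $e\in F$. So if the limit profile lies in one of these balls, the run is $\eta(\theta)$-close to its center $\theta$ from some integer time. This is a countable union of the null events \eqref{eq-null}.
\end{proof}

\subsection{Proof for \eqref{eq-track}}\label{sec-track}

In this subsection, constants depend only on $\theta$ and the weighted graph, $\eta$ is sufficiently small, and sums over edges are restricted to $F$. Primes refer to the second run. Let
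$$\Delta:=\sup_{\tau\in[\tau_1,\tau_1+1]}\|\delta(\tau)\|,\qquad d_e:=\ln(W_e/W_e'),\qquad d_v:=\ln(W_v/W_v').$$
From \eqref{eq-id}, \eqref{eq-z}, and \eqref{eq-close}, we have for $e=vw\in F$ that
\begin{gather}
 d_e-\delta_e=\varepsilon_e(\ell_e)-\varepsilon_e(\ell_e'),\qquad \ln(z_e/z_e')=\delta_e-d_v-d_w,\label{eq-rel}\\
 p_{v,e}=\big(c_ex_w^*+O(\eta)\big)z_e=P_{v,e}+O(\eta),\label{eq-p}
\end{gather}
and \eqref{eq-p} holds for the second run as well. It suffices to prove that
\begin{equation}\label{eq-int}
 \delta(\tau)=\delta(\tau_1)+\int_{\tau_1}^\tau A\delta+O(\sqrt\eta\,\Delta),\qquad\tau\in[\tau_1,\tau_1+1].
\end{equation}
Indeed, Gronwall's inequality then gives $\Delta\le C\|\delta(\tau_1)\|+C\sqrt\eta\,\Delta$, so $\Delta=O(\|\delta(\tau_1)\|)$. Applying it again, to $\delta(\tau)-e^{(\tau-\tau_1)A}\delta(\tau_1)$, yields \eqref{eq-track}.

\smallskip
\noindent{\it Case 1: $\Delta>\sqrt\eta$.}
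If $P_{v,e}>0$, then $d_e-d_v=\ln(p_{v,e}/p'_{v,e})=O(\eta)$ by \eqref{eq-p}. Since $\delta_e=d_e+O(\eta)$ and $\sum_eP_{v,e}=1$, it follows that $(P\delta)_v=d_v+O(\eta)$. If $y_e^*>0$, then $\ln(z_e/z_e')=O(\eta)$, and so $(A\delta)_e=O(\eta)$ by \eqref{eq-rel}. If $y_e^*=0$, then $(A\delta)_e=0$. We also have $\|\dot\delta\|\le2\eta$. Thus the error in \eqref{eq-int} is $O(\eta)=O(\sqrt\eta\,\Delta)$.

\smallskip
\noindent{\it Case 2: $\Delta\le\sqrt\eta$.}
Now $|d_e|\le3\sqrt\eta$. The edges outside $F$ have the same weights in both runs, so $W_v'/W_v=1+\sum_{e\ni v}p_{v,e}(e^{-d_e}-1)$. Expanding the exponential and the logarithm and using \eqref{eq-p}, we obtain
\begin{equation}\label{eq-dv}
 d_v=\sum_{e=vw}c_ex_w^*\,z_ed_e+O\Big(\sqrt\eta\sum_{e\ni v}z_e|d_e|\Big).
\end{equation}
In particular, $\delta_e-d_v-d_w=O(\sqrt\eta)$, and \eqref{eq-rel} gives
\begin{equation}\label{eq-dd}
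 \dot\delta_e=z_e-z_e'=\big(y_e^*+O(\sqrt\eta)\big)(\delta_e-d_v-d_w).
\end{equation}
Since $\gamma_e$ is a step function, $d_e$ need not be $O(\Delta)$ pointwise. We prove two integrated bounds instead.

Each $\ell_e$ increases continuously to infinity. So $|\varepsilon_e|\le\eta$ on $[s_0,\infty)$, where $s_0:=\min\{\ell_e(\tau_0),\ell_e'(\tau_0)\}$. Neither run visits the region below $s_0$, and we redefine $\varepsilon_e$ there to equal $\varepsilon_e(s_0)$. Then $\gamma_e$ is nondecreasing and $|\varepsilon_e|\le\eta$ on all of $\R$.

By monotonicity, $|d_e|\le\gamma_e(\ell_e+\Delta)-\gamma_e(\ell_e-\Delta)$. Let $s_1:=\ell_e(\tau_1)$ and $s_2:=\ell_e(\tau_1+1)$, so that $s_2-s_1\le y_e^*+\eta$. The substitution $s=\ell_e(\tau)$ gives
\begin{align}
 \int_{\tau_1}^{\tau_1+1}z_e|d_e|\,d\tau&\le\int_{s_1}^{s_2}\big(\gamma_e(s+\Delta)-\gamma_e(s-\Delta)\big)\,ds\notag\\
 &\le2\Delta\big(\gamma_e(s_2+\Delta)-\gamma_e(s_1-\Delta)\big)=O(\Delta).\label{eq-L1}
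\end{align}
By \eqref{eq-dv} and \eqref{eq-dd}, the integrals of $|d_v|$ and $|\dot\delta_e|$ over the window are then $O(\Delta)$ too.

For the second bound, we integrate by parts against the clock discrepancy. The function $G(\tau):=\int_{\ell_e'(\tau)}^{\ell_e(\tau)}\varepsilon_e(s)\,ds$ is Lipschitz, and $|G|\le\eta\Delta$ on the window. By \eqref{eq-rel}, almost everywhere,
$$\dot G=\varepsilon_e(\ell_e)z_e-\varepsilon_e(\ell_e')z_e'=z_e(d_e-\delta_e)+\varepsilon_e(\ell_e')\,\dot\delta_e .$$
Hence, for $\tau\in[\tau_1,\tau_1+1]$,
\begin{equation}\label{eq-parts}
 \Big|\int_{\tau_1}^\tau z_e(d_e-\delta_e)\Big|\le2\eta\Delta+\eta\int_{\tau_1}^\tau|\dot\delta_e|=O(\eta\Delta).
\end{equation}

Combining \eqref{eq-dv}, \eqref{eq-L1}, \eqref{eq-parts}, and $|z_e-y_e^*|\le\eta$, we find that
$$\int_{\tau_1}^\tau d_v=\sum_{e=vw}c_ex_w^*y_e^*\int_{\tau_1}^\tau\delta_e+O(\sqrt\eta\,\Delta)=\int_{\tau_1}^\tau(P\delta)_v+O(\sqrt\eta\,\Delta).$$
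Integrating \eqref{eq-dd} now gives \eqref{eq-int}. This completes the proof of Lem.~\ref{lem-track}. \qed

\subsection{Spectral Analysis and Proof Completion}\label{sec-spec}

\begin{proof}[Proof of Thm.~\ref{thm-2}]
Consider the limit profile. By \eqref{eq-lim} and Lem.~\ref{lem-exp}, $P_{v,vw}>0$ if and only if $w\in\Lambda(v)$. Order the edges of $F$ according to whether they have two ends, one end, or no end in $L$. Then $A$ is block triangular, and its diagonal blocks are of three kinds:
\begin{itemize}
\item[(a)] a block $A_Q$ for each connected component $Q$ of the graph of $F$-edges inside $L$;
\item[(b)] for each $v\notin L$, the block $\delta\mapsto\nu_v\big(\delta-(P\delta)_v\mathbf1\big)$ on the edges from $v$ to $\Lambda(v)$;
\item[(c)] the scalar $y_e^*$ for each $e\in F$ with no end in $L$.
\end{itemize}
By Prop.~\ref{prp-trap}, none of these blocks has a positive eigenvalue.

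We start with (i). An edge of $F$ inside $L$ has $y_e^*=1$, so the first assertion follows from \eqref{eq-lim}. These edges cover $L$ by Lem.~\ref{lem-dom}. Let a component $Q$ have $n$ vertices and $k\ge n-1$ edges. On $Q$ we have $P_{v,e}=x_e^*/x_v^*$, and therefore
$$(A_Q)_{ef}=\mathbf 1\{e=f\}-\sum_{v\in e\cap f}x_f^*/x_v^* .$$
This matrix is self-adjoint for the inner product with weights $x_e^*$. Its trace is $k-n$, and $A_Q\mathbf1=-\mathbf1$. Its remaining eigenvalues are real and nonpositive, and their sum is $k-n+1\ge0$. So they all vanish and $k=n-1$.

It follows that $Q$ is a tree and that $-A_Q$ is the orthogonal projection onto the constant vectors. Every entry of this projection is nonzero, so any two edges of $Q$ meet. A tree with this property is a star. If $v$ is its center and $w$ is a leaf, then $\Lambda(w)=\{v\}$ and $1=\nu_w=a_{vw}/x_v^*$. Hence $a_{vw}=x_v^*=\sum_{e\in Q}x_e^*$, which proves (i).

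If $v\notin L$ and $|\Lambda(v)|\ge2$, then block (b) has the eigenvalue $\nu_v>0$ on the nonzero subspace $\{(P\delta)_v=0\}$. So $|\Lambda(v)|=1$, and (ii) follows from Lems.~\ref{lem-dom} and~\ref{lem-exp}.

For (iii), suppose that $v\notin L$ is favored, and let $\Lambda(v)=\{w\}$. By Lem.~\ref{lem-noise}(i), $x_w^*\le\bar a_w=a_{vw}$, so $\nu_v=1$. Any other edge $vv'\in F$ would have $v'\notin L$ and $y^*_{vv'}=\nu_{v'}>0$, and would give a positive block (c). Thus all other edges at $v$ have bounded weights, and $1-p_{v,vw}=O(1/W_v)=O(t^{-1/2})$. Lemma~\ref{lem-lin} now gives $\liminf x_{vw}>0$, which contradicts $v\notin L$.
\end{proof}

\section{Proof of the Optimality Criterion}\label{sec-opt}

We now prove Thm.~\ref{thm-3}. Suppose first that the states are equiprobable and $r=2$. Every star contains a state and a signal, and no star contains both two states and two signals. By Cor.~\ref{cor-sig}(iii), there are exactly two stars, so the success probability converges to the optimal value $2/m$.

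For the remaining assertions, fix a signal $o$ and consider the edge sets
$$F_1:=\{io:i<m\}\cup\{mj:j\ne o\},\qquad F_2:=\{io:i\le m\}\cup\{1j:j\ne o\}.$$
For $F'\in\{F_1,F_2\}$, the \emph{restricted chain} is obtained by setting $h_e=0$ for $e\notin F'$. These edges keep their initial weights, which still count in $W_v$.

\begin{lemma}\label{lem-restr}
Any set of paths that has positive probability for the restricted chain has positive probability for the original chain. Moreover, a.s.\ in the restricted chain, $W_v\to\infty$ for every $v$.
\end{lemma}

\begin{proof}
The proofs of Lem.~\ref{lem-noise}(i), of the convergence of \eqref{eq-mu} and its vertex analogue, and of \eqref{eq-doob} apply to the restricted chain. So does Lem.~\ref{lem-lin} for $e\in F'$.

At each vertex $v$, the share of weight carried by $F'$ is positive and nondecreasing. Therefore
$$\sum_{e\in F',\,e\ni v}\frac{h_e}{W_v}=\sum_{e=vw\in F'}\frac{a_ep_{v,e}^2}{W_w}\ge\frac{2\beta}{t}$$
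for some $\beta>0$ and all large $t$. It follows that $W_v\ge t^\beta$ eventually.

A signal $j\ne o$ lies on just one edge $e$ of $F'$, so $1-p_{j,e}=O(t^{-\beta})$. By Lem.~\ref{lem-lin}, both ends of $e$ grow linearly. Every edge outside $F'$ contains such an end. Hence $T_e:=\int_0^\infty a_e\,dt/(W_vW_w)$ is finite for every $e=vw\notin F'$.

Construct both chains from the same variables $\xi_{e,k}$. They coincide forever if $\xi_{e,0}/W_e(0)^2>T_e$ for all $e\notin F'$. These first ticks are independent of the restricted chain. So, conditionally on that chain, the event has positive probability.
\end{proof}

Along the restricted chain, the edges outside $F'$ contribute $o(1)$ to the success probability $\sum_{e=vw}a_ep_{v,e}p_{w,e}$. For $F'=F_1$, the edges at $o$ contribute at most $\pi_1$, and those at state $m$ contribute at most $\pi_m$. By Lem.~\ref{lem-restr}, the limit is at most $\pi_1+\pi_m$ with positive probability. This is suboptimal if $r\ge3$ or $\pi_2>\pi_m$. In all other cases with unequal probabilities we have $\pi_1>\pi_2$. So it remains to prove the last assertion of the theorem.

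Let $\pi_1>\pi_2$ and $F'=F_2$. Write $Z:=W_{1o}$, $W_o=Z+B$, and $W_1=Z+B'$. With positive probability, any prescribed number of initial firings all occur on the edge $1o$. By the Markov property, we may thus take $Z(0)=Z_0$ as large as we wish, with the other initial weights unchanged. By \eqref{eq-doob}, there is a constant $C_0$, independent of $Z_0$, such that $\sup_t|\mu_e(t)|\le C_0$ for all $e\in F_2$ with probability at least $1/2$. We work on this event. The constants below are deterministic and independent of $Z_0$.

Let $q_e:=h_e/W_e$ and $s(t):=\int_0^tq_{1o}$. From \eqref{eq-rate}, for $i\ge2$ and $j\ne o$,
$$q_{io}\le\frac{\pi_2}{W_o}=\frac{\pi_2}{\pi_1}\Big(1+\frac{B'}{Z}\Big)q_{1o},\qquad q_{1j}\le\frac{\pi_1}{W_1}=\Big(1+\frac BZ\Big)q_{1o}.$$
Choose $\rho>0$ with $\kappa:=(1+\rho)\pi_2/\pi_1<1$. Up to and including the first time at which $B'/Z>\rho$, these inequalities and \eqref{eq-mu} give, in turn,
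$$Z\ge e^{-C_0}Z_0e^{s},\qquad \frac BZ\le\frac{C}{Z_0}e^{-(1-\kappa)s},\qquad \frac{B'}Z\le\frac C{Z_0}\exp\Big(\int\frac BZ\,ds\Big)\le\frac{C'}{Z_0}.$$
For $Z_0>C'/\rho$, that time is therefore infinite. Since $W_1\to\infty$, we get $Z\to\infty$, hence $s\to\infty$, and hence $B/Z\to0$.

The states $i\ge2$ thus contribute $o(1)$ to the success probability, and its limit is at most $\pi_1$. By Lem.~\ref{lem-restr}, this happens with positive probability for the original chain. The limit is a.s.\ at least $\pi_1$ by Cor.~\ref{cor-sig}(i)--(ii). This proves Thm.~\ref{thm-3}. \qed

\section{Discussion}\label{sec-disc}

We have shown that urn reinforcement in a Lewis signaling game always settles on a single language, and we have described that language. Geometric decay of the noise and integrability of the asynchrony gave a single limit. Integration by parts against the clock discrepancies, adapted from \cite{YWS}, then gave a Lipschitz comparison of two runs, which excluded the unstable limits without any comparison of the different noise scales.

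Two limitations remain. First, on a general weighted graph, Thm.~\ref{thm-2} does not exclude a persistent edge between two zero-frequency vertices whose growth exponents add up to exactly $1$. This case cannot arise in signaling games. Second, Rubin's construction requires that edges fire one at a time, so our theorems do not cover the simultaneous updates allowed in \cite{KiT16}. It would also be interesting to compute the probabilities of the different families of stars.

\end{document}
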